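\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{as}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\EJ}{\mathbb{E}_{\mathbf J}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\Ez}{\mathcal{E}_{\mathbf z}}
\newcommand{\TK}{\mathcal{T}_{\rho}}
\newcommand{\TL}{\mathcal{T}_{\lambda}}
\newcommand{\TX}{\mathcal{T}_{\mathbf x}}
\newcommand{\LK}{\mathcal{L}_{\rho}}
\newcommand{\IK}{\mathcal{S}_{\rho}}
\newcommand{\FH}{f_{\mathcal H}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}

\title{An Elementary Proof of the Optimal Rates for\\ Multi-pass Stochastic Gradient Methods}
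\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lin and Rosasco on least squares learning by the stochastic gradient method with several passes and mini-batches. Their main theorem, which concerns the attainable case, is proved from the spectral theorem and Markov's inequality. The proof needs no matrix concentration, no operator monotone functions and no last-iterate analysis from convex optimization. Its key step is a scalar maximum principle along the eigenvectors of the empirical covariance. The resulting bound has fewer logarithmic factors than the original, and it holds for smaller samples and larger step-sizes. With one standard matrix inequality added, the same lemmas cover the non-attainable case.
\end{abstract}

\section{Introduction}

The stochastic gradient method (SGM) is usually run for several passes over a training set, often with no penalty term. Its accuracy on new data then depends on the step-size, the mini-batch size and the stopping time. For the square loss and a single pass, this dependence was studied in \citep{ying2008,dieuleveut2016}. \citet{lin2017} treated an arbitrary number of passes. They bounded the excess risk of all iterates simultaneously, with high probability over the sample, and deduced that early stopping attains the minimax rates of \citep{caponnetto2007,blanchard2018} up to logarithmic factors.

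Their proof splits the error into a bias, a sample variance and a computational variance. The bias is easy to estimate, and the work lies in the two variances. The sample variance is expanded into a sum over time, whose terms are bounded one by one using a vector Bernstein inequality and an operator Bernstein inequality. The computational variance requires a bound on the empirical risk of each iterate, obtained through a chain of lemmas from convex optimization. Later analyses \citep{lincevher2020,lrrc2020} sharpen and extend these estimates, with additional tools from operator theory.

In this paper we keep the decomposition and replace the analysis of both variances. The deviation of the sample from the population is measured by a single Hilbert--Schmidt norm. A maximum principle bounds the sample variance of every iterate by this norm. The same norm compares the empirical and population covariances, so operator concentration is not needed. The empirical risk is bounded by the very inequality that bounds the computational variance. Every step, including the concentration inequality, is proved here.

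Section~\ref{sec:learning} describes the setting. Section~\ref{sec:main} states the results and relates them to earlier work. Section~\ref{sec:prelim} contains the probabilistic estimates, Sections~\ref{sec:sample} and~\ref{sec:comp} bound the three error terms, and Section~\ref{sec:total} adds them up. The proof of the main theorem ends in Subsection~\ref{subsec:att}. The remaining pages treat the non-attainable case and convergence in norm.

\paragraph{Notation}
We write $[T]=\{1,\dots,T\}$ and $a_+=\max(a,0)$. The operator $x\otimes z$ maps $w$ to $\la z,w\ra x$, the Hilbert--Schmidt norm is $\|\cdot\|_{\HS}$, and $A\preceq B$ means that $B-A$ is positive semidefinite. A scalar added to an operator stands for that multiple of the identity. Unless stated otherwise, $a\lesssim b$ means $a\le Cb$ with $C$ depending only on the constants $M,v,\zeta,R,c_\gamma,\gamma$ of Subsection~\ref{subsec:as}.

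\section{Learning with SGM}\label{sec:learning}

The setting is that of \citep{lin2017}.

\subsection{Learning Problems}

Let $H$ be a separable Hilbert space and let $z=(x,y)\in H\times\mR$ have law $\rho$, with marginal $\rho_X$ and $\|x\|\le\kappa$. From an i.i.d.\ sample $\mathbf z=\{z_i=(x_i,y_i)\}_{i=1}^m$ we seek $\omega\in H$ with small risk. The risk and the empirical risk are
\[
\mcE(\omega)=\mE(\la\omega,x\ra-y)^2,\qquad \Ez(\omega)=\frac1m\sum_{i=1}^m(\la\omega,x_i\ra-y_i)^2 .
\]
Define $\IK:H\to L^2(\rho_X)$ by $\IK\omega=\la\omega,\cdot\ra$, and put
\[
\LK=\IK\IK^*,\qquad \TK=\IK^*\IK=\mE[x\otimes x],\qquad \TX=\frac1m\sum_{i=1}^m x_i\otimes x_i .
\]
Let $\FH$ be the orthogonal projection of $\mE[y\,|\,x]$ onto the closure of the range of $\IK$. Writing $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$, orthogonality gives
\begin{equation}\label{eq:excess}
\mE[yx]=\IK^*\FH,\qquad \mcE(\omega)-\inf_H\mcE=\|\IK\omega-\FH\|_\rho^2 .
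\end{equation}

\subsection{Stochastic Gradient Method}

Given a mini-batch size $b\in[m]$ and step-sizes $\eta_t>0$, SGM starts from $\omega_1=0$ and sets
\[
\omega_{t+1}=\omega_t-\frac{\eta_t}{b}\sum_{i=b(t-1)+1}^{bt}(\la\omega_t,x_{j_i}\ra-y_{j_i})x_{j_i},\qquad t\in[T].
\]
The indices $j_1,j_2,\dots$ are independent and uniform on $[m]$. Expectation over them, with $\mathbf z$ fixed, is denoted by $\EJ$.

Replacing $x,\omega,\eta_t$ by $x/\kappa,\kappa\omega,\kappa^2\eta_t$ leaves all predictions unchanged, and multiplies the constants $R$ and $c_\gamma$ below by powers of $\kappa$. \emph{We therefore take $\kappa=1$.} The step-size written $\eta\kappa^{-2}$ in \citep{lin2017} becomes $\eta$, and the spectra of $\LK,\TK,\TX$ lie in $[0,1]$.

The step-sizes enter our bounds through
\[
\tau_t=\sum_{k=1}^t\eta_k,\qquad \alpha_t=\sum_{k=1}^t\eta_k^2,\qquad \beta_t=\sum_{k=1}^t\frac{\eta_k^2}{\eta_k+\dots+\eta_t},
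\]
and we assume throughout that
\begin{equation}\label{eq:step}
\eta_t\le1\quad\text{and}\quad\beta_t\le b/2\qquad\text{for all }t\in[T].
\end{equation}
For a fixed step-size $\eta_t=\eta$,
\begin{equation}\label{eq:fixed}
\tau_t=\eta t,\qquad\alpha_t=\eta^2t,\qquad\beta_t\le\eta(1+\log t).
\end{equation}

\section{Main Results with Discussions}\label{sec:main}

\subsection{Assumptions}\label{subsec:as}

We use the three assumptions of \citep{lin2017}, on the outputs, the regularity of the target and the capacity.

\begin{as}\label{as:noise}
For some $M>0$ and $v>1$, almost surely $\mE[y^{2n}\,|\,x]\le n!\,M^nv$ for all integers $n\ge1$.
\end{as}

\begin{as}\label{as:source}
For some $\zeta>0$ and $R>0$, we have $\FH=\LK^\zeta g$ with $\|g\|_\rho\le R$.
\end{as}

\begin{as}\label{as:capacity}
For some $\gamma\in(0,1]$ and $c_\gamma>0$, we have $\tr(\TK(\TK+\lambda)^{-1})\le c_\gamma\lambda^{-\gamma}$ for all $\lambda>0$.
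\end{as}

The trace is unchanged if $\TK$ is replaced by $\LK$, as the two operators have the same nonzero eigenvalues. The case $\zeta\ge1/2$ is called attainable, because $\mcE$ then has a minimizer in $H$. From now on the three assumptions are in force, $\delta\in(0,1)$, and
\[
\ell=\log(3/\delta)>1 .
\]

\subsection{Main Results for SGM: Attainable Case}

\begin{thm}\label{thm:main}
Let $\zeta\ge1/2$, $\lambda=m^{-\frac1{2\zeta+\gamma}}$ and $m\ge\ell^{\,p}$, where $p=\frac{2\zeta+\gamma}{2\zeta+\gamma-1}$. With probability at least $1-\delta$, for all $t\in[T]$,
\begin{equation}\label{eq:main}
\EJ\mcE(\omega_{t+1})-\inf_H\mcE\lesssim\tau_t^{-2\zeta}+\frac{\lambda^{-\gamma}+\ell}{m}\,(1+\lambda\tau_t)^2+\frac{\beta_t+\lambda\alpha_t}{b}.
\end{equation}
\end{thm}

Here $\lambda^{-\gamma}/m=m^{-\frac{2\zeta}{2\zeta+\gamma}}$. Substituting \eqref{eq:fixed} gives the fixed step-size version.

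\begin{cor}\label{cor:fixed}
Let $\zeta\ge1/2$, $m\ge\ell^{\,p}$ and $\eta_t=\eta\le\min\{1,\frac{b}{2(1+\log T)}\}$. With probability at least $1-\delta$, for all $t\in[T]$,
\begin{align*}
\EJ\mcE(\omega_{t+1})-\inf_H\mcE\lesssim(\eta t)^{-2\zeta}
&+\Big(m^{-\frac{2\zeta}{2\zeta+\gamma}}+\frac\ell m\Big)\big(1+m^{-\frac1{2\zeta+\gamma}}\eta t\big)^2\\
&+\frac\eta b\big(1+\log t+m^{-\frac1{2\zeta+\gamma}}\eta t\big).
\end{align*}
\end{cor}

This contains the main theorem of \citet[Theorem~1]{lin2017}. That theorem makes the stronger assumptions
\[
T\ge3,\qquad\eta\le\frac1{8(1+\log T)},\qquad m\ge\Big(\frac{18p}{\|\TK\|}\log\frac{27p}{\|\TK\|\delta}\Big)^p,
\]
and its bound is, up to constants,\footnote{The confidence factor is printed there as $\log^2(1/\delta)$. The statement is deduced from Theorem~7 of that paper, where the factor is $\log^2(12/\delta)$. The two agree up to a constant for $\delta\le1/2$. Theorem numbers refer to the extended arXiv version.}
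\[
(\eta t)^{-2\zeta}+m^{-\frac{2\zeta}{2\zeta+\gamma}}\big(1+m^{-\frac1{2\zeta+\gamma}}\eta t\big)^2\log^2T\,\log^2\frac{12}\delta+\frac\eta b\max\big\{1,m^{-\frac1{2\zeta+\gamma}}\eta t\big\}\log T .
\]
Each of these terms dominates the corresponding term of Corollary~\ref{cor:fixed}, up to an absolute constant.

Early stopping now gives the optimal rate with no logarithm in $m$, for any mini-batch size.

\begin{cor}\label{cor:rate}
Let $\zeta\ge1/2$, $m\ge\max\{12,\ell^{\,p}\}$, $b\in[m]$, $\eta_t=b/m$ and $T=\lceil m^{1+\frac1{2\zeta+\gamma}}/b\rceil$. With probability at least $1-\delta$,
\[
\EJ\mcE(\omega_{T+1})-\inf_H\mcE\lesssim m^{-\frac{2\zeta}{2\zeta+\gamma}}+\ell/m .
\]
\end{cor}

Indeed, $T\le m^2$ and $1+2\log m\le m/2$, so Corollary~\ref{cor:fixed} applies. Moreover $1\le m^{-\frac1{2\zeta+\gamma}}\eta T\le2$, and $(\log m)/m\lesssim m^{-\frac{2\zeta}{2\zeta+\gamma}}$ because $\gamma>0$.

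\subsection{Main Results for SGM: Non-attainable Case}

\begin{thm}\label{thm:non}
Let $\frac9m\log\frac{3m}\delta\le\lambda\le\|\TK\|$. With probability at least $1-\delta$, for all $t\in[T]$:\\
1) if $\zeta\le1/2$ and $\FH$ is bounded, then, with a constant depending also on $\|\FH\|_\infty$,
\[
\EJ\mcE(\omega_{t+1})-\inf_H\mcE\lesssim\Big(\tau_t^{-2\zeta}+\frac1{m\lambda^\gamma}\Big)(1+\lambda\tau_t)^3\log^2\frac{3T}\delta+\frac{\beta_t+\lambda\alpha_t}b\,;
\]
2) if $\zeta\ge1/2$, then \eqref{eq:main} holds for this $\lambda$.
\end{thm}

Theorem~3 of \citep{lin2017} follows from part 1) and \eqref{eq:fixed} by taking $\lambda=\|\TK\|m^{\epsilon-1}$, with $\epsilon=1-\frac1{2\zeta+\gamma}$ when $2\zeta+\gamma>1$. The lower bounds on $m$ in that theorem are chosen to place this $\lambda$ in the above range. Decaying step-sizes and batch gradient descent are treated in Remarks~\ref{rem:decay} and~\ref{rem:batch}.

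\subsection{Discussions}

The proof of Theorem~\ref{thm:main} takes its error decomposition and its two error recursions from \citep{lin2017}, and its bias estimate from \citep{yao2007}. It differs from the earlier proofs in three places.

The first is the sample variance. \citet{lin2017} take operator norms inside a sum over time, which costs a factor $\log^2T$. \citet{lrrc2020} avoid this factor for batch spectral algorithms, at one regularization level at a time, by using operator monotone and Lipschitz functions of the covariances. \citet{lincevher2020} analyze SGM in expectation over the sample, with separate bounds for $\zeta\le1$ and $\zeta>1$. Our Lemma~\ref{lem:max} is a scalar induction, and it covers all $t$ and all $\zeta\ge1/2$ at once. Its sum over an eigenbasis is modeled on the classical proof that a Lipschitz function of a self-adjoint operator is Lipschitz in Hilbert--Schmidt norm.

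The second is the comparison of $\TK$ with $\TX$. \citet{lin2017} import it from \citep{rudi2015}, where it rests on the operator Bernstein inequality. Comparisons through a Hilbert--Schmidt norm are also known \citep{caponnetto2007,guo2017}. With the usual vector Bernstein inequality, however, the confidence factor multiplies the effective dimension, and at $\zeta=1/2$ this worsens the dependence on $\delta$. In Lemma~\ref{lem:Delta} the two quantities are added, which is what lets this route prove the full theorem. For bounded vectors, additive bounds of this kind are known consequences of Talagrand's inequality \citep[see][]{marienwald2021}. We prove the one we need directly. The idea of following a smoothed norm comes from \citep{pinelis1994}, and the pathwise reduction to a scalar martingale from \citep{rakhlin2017}.

The third is the empirical risk of the iterates. \citet{lin2017} bound it by the last-iterate technique of \citet{shamir2013}. We use instead that it exceeds the empirical risk of batch gradient descent by exactly the empirical version of the computational variance. Closing such a feedback inequality is a known device. It appears for one pass in \citep{ying2008}, and for a fixed design, as a Volterra inequality, in \citep[Proposition~4]{jahn2026}.

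Other work on multiple passes concerns averaged iterates \citep{pillaud2018,mucke2019}, or obtains finer bounds under distributional assumptions on the design \citep{zou2022,linwu2025}. We do not reprove those results.

\subsection{Error Decomposition}

Starting from $\nu_1=\mu_1=0$, define gradient descent on the sample and on the population by
\[
\nu_{t+1}=\nu_t-\frac{\eta_t}m\sum_{i=1}^m(\la\nu_t,x_i\ra-y_i)x_i,\qquad
\mu_{t+1}=\mu_t-\eta_t\,\mE[(\la\mu_t,x\ra-y)x].
\]
The SGM update is affine in $\omega_t$ and uses fresh indices, so $\EJ\omega_t=\nu_t$ by induction. Expanding the square in \eqref{eq:excess} around $\IK\nu_t$ therefore gives
\begin{equation}\label{eq:dec}
\EJ\mcE(\omega_t)-\inf_H\mcE\le2\|\IK\mu_t-\FH\|_\rho^2+2\|\IK(\nu_t-\mu_t)\|_\rho^2+\EJ\|\IK(\omega_t-\nu_t)\|_\rho^2 .
\end{equation}
These terms are the bias, the sample variance and the computational variance.

\section{Preliminary Analysis}\label{sec:prelim}

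\subsection{Notation}

Put $\Pi_k^t(\sigma)=\prod_{j=k}^t(1-\eta_j\sigma)$, with empty products equal to $1$. For $\lambda>0$ put $\TL=\TK+\lambda$, so that $\|\IK w\|_\rho\le\|\TL^{1/2}w\|$. We regard $z=(x,y)$ as a vector of $H\oplus\mR$, with $\|z\|^2\le1+y^2$, and define
\[
D=\mE[x\otimes z]-\frac1m\sum_{i=1}^mx_i\otimes z_i,\qquad\Delta=\|\TL^{-1/2}D\|_{\HS}.
\]
The operator $D$ maps $H\oplus\mR$ to $H$, and for $w\in H$,
\begin{equation}\label{eq:D}
D(w,0)=(\TK-\TX)w,\qquad D(w,-1)=\mE[(\la w,x\ra-y)x]-\frac1m\sum_{i=1}^m(\la w,x_i\ra-y_i)x_i .
\end{equation}

\subsection{Concentration Inequality}

\begin{lemma}\label{lem:conc}
Let $\xi,\xi_1,\dots,\xi_m$ be i.i.d.\ vectors in a separable Hilbert space. Suppose that
\[
\mE\big[\|\xi\|^2e^{3\|\xi\|^2}\big]\le V,\qquad\mE\big[\la u,\xi\ra^2e^{3\|\xi\|^2}\big]\le W\quad\text{whenever }\|u\|\le1 .
\]
Then, for every $a>0$, with probability at least $1-e^{-a}$,
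\[
\Big\|\sum_{i=1}^m(\xi_i-\mE\xi)\Big\|\le1+5\sqrt{mV}+2mW+a .
\]
\end{lemma}

\begin{proof}
Let $r=1+\sqrt{mV}$, $Z_i=\sum_{j\le i}(\xi_j-\mE\xi)$ and $\phi_i=(r^2+\|Z_i\|^2)^{1/2}$. Condition on $\xi_1,\dots,\xi_{i-1}$. Put $u=Z_{i-1}/\phi_{i-1}$, so that $\|u\|\le1$, and put $Y=\la u,\xi_i\ra+\|\xi_i\|^2/r$. Since $\|\xi_i-\mE\xi\|^2\le2\|\xi_i\|^2+2V$,
\[
\phi_i-\phi_{i-1}\le\frac{\phi_i^2-\phi_{i-1}^2}{2\phi_{i-1}}\le Y-\la u,\mE\xi\ra+\frac Vr .
\]
As $r\ge1$, we have $|Y|\le\frac14+2\|\xi_i\|^2$ and $\frac12Y^2\le(\la u,\xi_i\ra^2+\|\xi_i\|^2/r)e^{\|\xi_i\|^2}$. The inequality $e^Y\le1+Y+\frac12Y^2e^{|Y|}$ thus bounds the conditional mean of $e^Y$ by
\[
1+\la u,\mE\xi\ra+V/r+2(W+V/r)\le\exp\big(\la u,\mE\xi\ra+2W+3V/r\big).
\]
Hence the conditional mean of $e^{\phi_i-\phi_{i-1}}$ is at most $e^{2W+4V/r}$. Iterating from $\phi_0=r$,
\[
\mE e^{\|Z_m\|}\le\mE e^{\phi_m}\le e^{r+2mW+4mV/r}\le e^{1+5\sqrt{mV}+2mW},
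\]
and Markov's inequality concludes.
\end{proof}

\subsection{Basic Estimates}

Summing the exponential series in Assumption~\ref{as:noise} gives $\mE[e^{y^2/(2M)}\,|\,x]\le2v$. This has two consequences. First, by Markov's inequality for $\exp(\sum_iy_i^2/(2M))$, if $m\ge\ell$ then
\begin{equation}\label{eq:y}
\Ez(0)\le2M(1+\log(2v))\qquad\text{with probability at least }1-\delta/3 .
\end{equation}
Second, since $1+y^2\le4Me^{(1+y^2)/(4M)}$,
\begin{equation}\label{eq:K}
\mE\big[(1+y^2)e^{3c(1+y^2)}\,\big|\,x\big]\le K,\qquad\text{where }c=\frac1{12M},\quad K=8Mve^{1/(2M)} .
\end{equation}

\begin{lemma}\label{lem:Delta}
If $m\lambda\ge\ell$, then $\Delta^2\lesssim(\lambda^{-\gamma}+\ell)/m$ with probability at least $1-\delta/3$.
\end{lemma}

\begin{proof}
The vector $\tilde x=\TL^{-1/2}x$ has $\|\tilde x\|^2\le1/\lambda$ and $\mE[\tilde x\otimes\tilde x]=\TK\TL^{-1}\preceq I$. By Assumption~\ref{as:capacity}, $\mE\|\tilde x\|^2\le c_\gamma\lambda^{-\gamma}$. We apply Lemma~\ref{lem:conc} in the space of Hilbert--Schmidt operators to $\xi=h\,\tilde x\otimes z$, where $h^2=c\ell/m\le c\lambda$. For any operator $U$ with $\|U\|_{\HS}\le1$,
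\[
\|\xi\|_{\HS}^2\le h^2\|\tilde x\|^2(1+y^2)\le c(1+y^2),\qquad
\la U,\xi\ra_{\HS}^2=h^2\la U^*\tilde x,z\ra^2\le h^2\|U^*\tilde x\|^2(1+y^2),
\]
and $\mE\|U^*\tilde x\|^2\le\tr(U^*U)\le1$. By \eqref{eq:K} we may take $V=Kh^2c_\gamma\lambda^{-\gamma}$ and $W=Kh^2$. With $a=\ell$ we obtain $mh\Delta\lesssim h\sqrt{m\lambda^{-\gamma}}+\ell$. Dividing by $mh=\sqrt{cm\ell}$ gives the claim.
\end{proof}

To pass from empirical to population norms we need, for some $s>0$,
\begin{equation}\label{eq:compare}
\TL\preceq3(\TX+s).
\end{equation}

\begin{lemma}\label{lem:compare}
For every sample and every $\lambda>0$, \eqref{eq:compare} holds with $s=\lambda+\Delta^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:D}, for all $w\in H$,
\[
\la w,(\TK-\TX)w\ra\le\|\TL^{1/2}w\|\,\Delta\|w\|\le\tfrac12\la w,\TL w\ra+\tfrac12\Delta^2\|w\|^2 .
\]
Rearranging gives $\TL\preceq2\TX+2\lambda+\Delta^2$.
\end{proof}

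\section{Estimating Bias and Sample Variance}\label{sec:sample}

Both estimates of this section are deterministic.

\subsection{Bias}

\begin{pro}\label{pro:bias}
For all $t\in[T]$, we have $\|\IK\mu_{t+1}-\FH\|_\rho\lesssim\tau_t^{-\zeta}$ and $\|\mu_{t+1}\|\le R\,\tau_t^{(1/2-\zeta)_+}$.
\end{pro}

\begin{proof}
By \eqref{eq:excess}, $\mu_{k+1}=\mu_k+\eta_k\IK^*(\FH-\IK\mu_k)$. Hence
\begin{equation}\label{eq:mu}
\FH-\IK\mu_{t+1}=\Pi_1^t(\LK)\LK^\zeta g,\qquad\mu_{t+1}=\IK^*G(\LK)\LK^\zeta g,
\end{equation}
where $G(\sigma)=\sum_{k\le t}\eta_k\Pi_1^{k-1}(\sigma)=(1-\Pi_1^t(\sigma))/\sigma$. For $\sigma\in(0,1]$,
\[
\sigma^\zeta\Pi_1^t(\sigma)\le\sigma^\zeta e^{-\sigma\tau_t}\lesssim\tau_t^{-\zeta},\qquad
\sigma^{\zeta+1/2}G(\sigma)\le\sigma^{\zeta+1/2}\min(\tau_t,1/\sigma)\le\tau_t^{(1/2-\zeta)_+}.
\]
Both claims follow from the spectral theorem, since $\|\IK^*f\|=\|\LK^{1/2}f\|_\rho$.
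\end{proof}

\subsection{Sample Variance}

The next lemma is the maximum principle. Along an eigenvector of $\TX$, a gradient step is a convex combination of the current error and a rescaled forcing term, so the error never exceeds the largest such term.

\begin{lemma}\label{lem:max}
Let $F$ be a Hilbert--Schmidt operator from a Hilbert space into $H$, and let
\[
d_1=0,\qquad d_{k+1}=(I-\eta_k\TX)d_k+\eta_kFw_k,\qquad\text{where }\|w_k\|\le B .
\]
If \eqref{eq:compare} holds, then $\|\TL^{1/2}d_{t+1}\|\le3B(1+s\tau_t)\|\TL^{-1/2}F\|_{\HS}$ for all $t\in[T]$.
\end{lemma}

\begin{proof}
Let $u$ be a unit eigenvector of $\TX$ with eigenvalue $\sigma$. Put $a_k=|\la u,d_k\ra|$ and $A=B\|F^*u\|$. Then
\[
a_1=0,\qquad a_{k+1}\le(1-\eta_k\sigma)a_k+\eta_kA,\qquad0\le\eta_k\sigma\le1 .
\]
By induction, $\sigma a_{t+1}\le A$ and $a_{t+1}\le\tau_tA$. Thus $(\sigma+s)a_{t+1}\le(1+s\tau_t)A$. Square this inequality, divide by $\sigma+s$, and sum over an orthonormal eigenbasis of $\TX$. The result is
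\[
\|(\TX+s)^{1/2}d_{t+1}\|^2\le B^2(1+s\tau_t)^2\,\|(\TX+s)^{-1/2}F\|_{\HS}^2 .
\]
Now use \eqref{eq:compare} on the left, and its equivalent form $(\TX+s)^{-1}\preceq3\TL^{-1}$ on the right.
\end{proof}

\begin{pro}\label{pro:sample}
If $\zeta\ge1/2$ and \eqref{eq:compare} holds, then for all $t\in[T]$,
\[
\|\TL^{1/2}(\nu_{t+1}-\mu_{t+1})\|^2\le9(1+R^2)(1+s\tau_t)^2\Delta^2 .
\]
\end{pro}

\begin{proof}
Subtracting the two recursions and using \eqref{eq:D},
\[
\nu_{k+1}-\mu_{k+1}=(I-\eta_k\TX)(\nu_k-\mu_k)+\eta_kD(\mu_k,-1).
\]
By Proposition~\ref{pro:bias}, $\|(\mu_k,-1)\|^2\le1+R^2$. Apply Lemma~\ref{lem:max} with $F=D$.
\end{proof}

\section{Estimating Computational Variance}\label{sec:comp}

In this section the sample is fixed and arbitrary.

\begin{pro}\label{pro:comp}
For all $s\ge0$ and $t\in[T]$,
\[
\EJ\|(\TX+s)^{1/2}(\omega_{t+1}-\nu_{t+1})\|^2\le2\Ez(0)\,\frac{\beta_t+s\alpha_t}b .
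\]
\end{pro}

\begin{proof}
The difference $e_k=\omega_k-\nu_k$ satisfies $e_{k+1}=(I-\eta_k\TX)e_k+\eta_kM_k$, where
\[
M_k=\frac1m\sum_{i=1}^m(\la\omega_k,x_i\ra-y_i)x_i-\frac1b\sum_{i=b(k-1)+1}^{bk}(\la\omega_k,x_{j_i}\ra-y_{j_i})x_{j_i}.
\]
Given the past, $M_k$ is an average of $b$ independent centered vectors, each with second moment at most $\Ez(\omega_k)$. So $\EJ\|M_k\|^2\le\EJ\Ez(\omega_k)/b$, and the terms of $e_{t+1}=\sum_{k\le t}\eta_k\Pi_{k+1}^t(\TX)M_k$ are martingale differences. For $\sigma\in[0,1]$,
\begin{equation}\label{eq:filter}
\sigma(\eta_k+\dots+\eta_t)\,\Pi_{k+1}^t(\sigma)\le\prod_{j=k+1}^t(1+\eta_j\sigma)(1-\eta_j\sigma)\le1 ,
\end{equation}
and hence $(\sigma+s)\Pi_{k+1}^t(\sigma)^2\le(\eta_k+\dots+\eta_t)^{-1}+s$. The cross terms have mean zero, so with $U_t=\max_{k\le t}\EJ\Ez(\omega_k)$ we get
\begin{equation}\label{eq:loop}
\EJ\|(\TX+s)^{1/2}e_{t+1}\|^2\le U_t\,\frac{\beta_t+s\alpha_t}b .
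\end{equation}

It remains to show that $U_t\le2\Ez(0)$. A batch step multiplies the residual vector $(\la\nu_k,x_i\ra-y_i)_i$ by the contraction $I-\frac{\eta_k}m(\la x_i,x_j\ra)_{i,j}$, so $\Ez(\nu_{t+1})\le\Ez(0)$. Since $\Ez$ is quadratic and $\EJ e_{t+1}=0$, inequality \eqref{eq:loop} with $s=0$ and condition \eqref{eq:step} give
\[
\EJ\Ez(\omega_{t+1})=\Ez(\nu_{t+1})+\EJ\|\TX^{1/2}e_{t+1}\|^2\le\Ez(0)+U_t/2 .
\]
As $U_1=\Ez(0)$, the claim follows by induction.
\end{proof}

\section{Deriving Total Error Bounds}\label{sec:total}

Suppose that \eqref{eq:compare} and the bound in \eqref{eq:y} hold. Inserting Propositions~\ref{pro:bias} and~\ref{pro:comp} into \eqref{eq:dec} gives, for all $t\in[T]$,
\begin{equation}\label{eq:total}
\EJ\mcE(\omega_{t+1})-\inf_H\mcE\lesssim\tau_t^{-2\zeta}+\|\TL^{1/2}(\nu_{t+1}-\mu_{t+1})\|^2+\frac{\beta_t+s\alpha_t}b .
\end{equation}

\subsection{Attainable Case}\label{subsec:att}

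\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $m\ge m\lambda=m^{1/p}\ge\ell$. So the bounds of \eqref{eq:y} and Lemma~\ref{lem:Delta} hold together with probability at least $1-\delta$. On this event, since $2\zeta\ge1$ and $\lambda\le1$,
\[
\Delta^2\lesssim\frac{\lambda^{-\gamma}+\ell}m=\lambda^{2\zeta}+\frac\ell m\le2\lambda .
\]
By Lemma~\ref{lem:compare}, \eqref{eq:compare} holds with $s\lesssim\lambda$. Inserting Proposition~\ref{pro:sample} into \eqref{eq:total} gives \eqref{eq:main}.
\end{proof}

\subsection{Non-attainable Case}

For smaller $\lambda$, the quantity $\Delta^2$ need not be of order $\lambda$. Here, and only here, we quote a concentration result: the matrix Bernstein inequality with intrinsic dimension (\citealp[Theorem~7.7.1]{tropp2015}; see also \citealp{minsker2017}). It states that if $X_i$ are independent centered symmetric random matrices with $X_i\preceq I$ and $\sum_i\mE X_i^2\preceq\Sigma$, then for $a\ge\|\Sigma\|^{1/2}+1/3$,
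\begin{equation}\label{eq:tropp}
\mathbb P\Big\{\lambda_{\max}\Big(\sum_iX_i\Big)\ge a\Big\}\le\frac{4\tr\Sigma}{\|\Sigma\|}\exp\Big(-\frac{a^2/2}{\|\Sigma\|+a/3}\Big).
\end{equation}
The first step below is the standard use of this inequality, as in \citep{rudi2015}. The second compares $\nu_{t+1}$ with one fixed vector, as in \citep{lrrc2020}.

\begin{proof}[Proof of Theorem~\ref{thm:non}]
Note that $\lambda\le1$ and $m\lambda\ge9\ell>9$.

\emph{Step 1: \eqref{eq:compare} holds with $s=\lambda$, with probability at least $1-\delta/3$.}
Take an orthonormal eigenbasis of $\TK$ that begins with a top eigenvector, and let $P_n$ be the projection onto the span of its first $n$ vectors. Put $\tilde x_i=P_n\TL^{-1/2}x_i$, $Q=\mE[\tilde x_i\otimes\tilde x_i]$ and $X_i=Q-\tilde x_i\otimes\tilde x_i$. Then
\[
1/2\le\|Q\|\le1,\qquad\tr Q\le1/\lambda,\qquad X_i\preceq I,\qquad\mE X_i^2\preceq Q/\lambda .
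\]
Apply \eqref{eq:tropp} with $\Sigma=mQ/\lambda$ and $a=2m/3\ge\sqrt{m/\lambda}+1/3$. The exceptional event has probability at most $(8/\lambda)e^{-2m\lambda/11}\le me^{-m\lambda/9}\le\delta/3$. These events increase with $n$, so their union obeys the same bound. Outside the union, $\TK-\TX\preceq\frac23\TL$, which is \eqref{eq:compare} with $s=\lambda$.

Part 2) now follows from \eqref{eq:y}, Lemma~\ref{lem:Delta}, Proposition~\ref{pro:sample} and \eqref{eq:total}.

\emph{Step 2: the sample variance for $\zeta\le1/2$.}
Fix $t\in[T]$ and write $w=\mu_{t+1}$, $\tau=\tau_t$,
\[
N=\frac1m\sum_{i=1}^m(y_i-\la w,x_i\ra)x_i,\qquad\varepsilon^2=\frac1{m\lambda^\gamma}+(1+\lambda\tau)\tau^{-2\zeta}.
\]
We have $\nu_{k+1}-w=(I-\eta_k\TX)(\nu_k-w)+\eta_kN$. Therefore $\nu_{t+1}-w=d_{t+1}-\Pi_1^t(\TX)w$, where $d_k$ is the sequence of Lemma~\ref{lem:max} for $w_k=1$ and the operator $F:\mR\to H$ with $F1=N$. By \eqref{eq:compare}, \eqref{eq:filter} and Proposition~\ref{pro:bias},
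\[
\|\TL^{1/2}\Pi_1^t(\TX)w\|^2\le3(\tau^{-1}+\lambda)R^2\tau^{1-2\zeta}\lesssim\varepsilon^2 .
\]
Also $\mE N=\IK^*(\FH-\IK w)$ and $\|\TL^{-1/2}\IK^*\|\le1$, so $\|\TL^{-1/2}\mE N\|\lesssim\tau^{-\zeta}\le\varepsilon$. On the event of Step 1, Lemma~\ref{lem:max} thus gives
\begin{equation}\label{eq:non}
\|\TL^{1/2}(\nu_{t+1}-w)\|\lesssim(1+\lambda\tau)\big(\varepsilon+\|\TL^{-1/2}(N-\mE N)\|\big).
\end{equation}

To bound the last norm, let $\tilde x=\TL^{-1/2}x$ and $\xi=h(y-\la w,x\ra)\tilde x$, where $h^2=c/((1+R^2)m^2\varepsilon^2)$. Since $m\lambda\ge1$ and $\lambda\le1$,
\[
m^2\lambda\varepsilon^2\ge1+\tau^{1-2\zeta}\ge\frac{1+\|w\|^2}{1+R^2},
\]
and so
\[
\|\xi\|^2\le h^2(1+\la w,x\ra^2)\|\tilde x\|^2(1+y^2)\le c(1+y^2).
\]
Next, $\la w,x\ra^2\le2\|\FH\|_\infty^2+2(\la w,x\ra-\FH(x))^2$. By \eqref{eq:K}, Assumption~\ref{as:capacity} and Proposition~\ref{pro:bias},
\[
\mE\big[\|\xi\|^2e^{3\|\xi\|^2}\big]\le Kh^2\,\mE\big[(1+\la w,x\ra^2)\|\tilde x\|^2\big]\lesssim h^2\big(\lambda^{-\gamma}+\tau^{-2\zeta}/\lambda\big)\le h^2m\varepsilon^2\lesssim\frac1m .
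\]
Lemma~\ref{lem:conc} applies with $W=V\lesssim1/m$ and $a=\log(3T/\delta)$. With probability at least $1-\delta/(3T)$, it gives
\[
\|\TL^{-1/2}(N-\mE N)\|\lesssim\frac{\log(3T/\delta)}{mh}\lesssim\varepsilon\log\frac{3T}\delta .
\]
Take a union bound over $t\in[T]$, Step 1 and \eqref{eq:y}. Inserting \eqref{eq:non} into \eqref{eq:total} proves part 1).
\end{proof}

\begin{rem}[Decaying step-sizes]\label{rem:decay}
Let $\eta_k=\eta k^{-\theta}$ with $\theta\in[0,1)$. Then $\eta t^{1-\theta}\le\tau_t\le\eta t^{1-\theta}/(1-\theta)$. For $k\le t$ we have $k^{-2\theta}\le t^{(1-2\theta)_+}/k$ and $\eta_k+\dots+\eta_t\ge(t+1-k)\eta_t$. Hence $\alpha_t\le\eta^2t^{(1-2\theta)_+}(1+\log t)$ and
\[
\beta_t\le\eta\,t^{\theta+(1-2\theta)_+}\sum_{k=1}^t\frac1{k(t+1-k)}\le2\eta\,t^{-\min(\theta,1-\theta)}(1+\log t).
\]
The condition $\eta\le t^{\min(\theta,1-\theta)}/(8(1+\log t))$, $t\in[T]$, of \citep{lin2017} therefore implies \eqref{eq:step}. With $\lambda=\|\TK\|m^{\epsilon-1}$, Theorem~\ref{thm:non} gives Theorems~7 and~8 of that paper, up to the values of the constants.
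\end{rem}

\begin{rem}[Batch gradient descent]\label{rem:batch}
Omitting Proposition~\ref{pro:comp} from the proofs shows that Theorems~\ref{thm:main} and~\ref{thm:non} hold for $\nu_{t+1}$, without the last term and for any step-sizes $\eta_t\le1$.
\end{rem}

\section{Convergence in $H$-norm}

Let $\zeta\ge1/2$ and let $\omega^\dagger$ be the minimizer of $\mcE$ with least norm. Then $\IK\omega^\dagger=\FH$, and both $\omega^\dagger$ and $\mu_{t+1}$ are orthogonal to the kernel of $\IK$. By \eqref{eq:mu},
\[
\|\omega^\dagger-\mu_{t+1}\|=\|\LK^{-1/2}(\FH-\IK\mu_{t+1})\|_\rho\le R\sup_{\sigma>0}\sigma^{\zeta-1/2}e^{-\sigma\tau_t}\lesssim\tau_t^{1/2-\zeta}.
\]
Proposition~\ref{pro:sample} bounds $\lambda\|\nu_{t+1}-\mu_{t+1}\|^2$, because $\lambda I\preceq\TL$. Dividing the bound of Proposition~\ref{pro:comp} by $s$ and letting $s\to\infty$ gives $\EJ\|\omega_{t+1}-\nu_{t+1}\|^2\le2\Ez(0)\alpha_t/b$. So, under the hypotheses of Theorem~\ref{thm:main} and on the event used in its proof, for all $t\in[T]$,
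\[
\EJ\|\omega_{t+1}-\omega^\dagger\|^2\lesssim\tau_t^{1-2\zeta}+\frac{\lambda^{-\gamma}+\ell}{m\lambda}(1+\lambda\tau_t)^2+\frac{\alpha_t}b .
\]
This recovers the bound of \citep[Theorem~2]{lin2017} without its factor $\log^2T$.

\end{document}
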